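# Displacement convexity in generalized optimal transport with sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the internal energies that are convex along optimal paths when the continuity equation carries an additive source with a convex penalty. The criterion is a differential inequality in which the penalty does not appear. It is sufficient for every penalty, along a suitably chosen optimal path, and necessary for every penalty that is strictly convex near zero. For $\int\theta^p$ it reads $p\ge p_d$, where $p_1=5/4$ and $p_d$ increases to $4/3$ with the dimension. The proof decomposes optimal paths between arbitrary integrable densities into rays. As consequences we obtain a maximum principle and identify the porous medium equation with absorption as a contractive gradient flow. We also explain the constant source rate that Maas, Rumpf and Simon observed numerically in their Huber model.

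## 1 Convexity in optimal transport models with source term

Optimal transport is a standard way of interpolating between images. It owes part of its success to McCann's discovery [18] that many internal energies
$$\mathcal F[\theta]=\int_D f(\theta)\,dx,$$
among them the entropy and $\int\theta^p$ for every $p>1$, are convex along Wasserstein geodesics. Intermediate images are therefore never more concentrated than the input. The same property makes nonlinear diffusion equations contractive gradient flows [3].

Two images rarely have the same mass. For this reason Maas, Rumpf, Schönlieb and Simon [16] added a source $z$ to the flow formulation of Benamou and Brenier [5]. With a convex penalty $r$, the problem is to minimize
$$\mathcal E_r=\int_0^1\!\!\int_D\theta|v|^2+r(z)\,dx\,dt\qquad\text{subject to}\qquad\partial_t\theta+\operatorname{div}(\theta v)=z,\tag{1.1}$$
for given end points $\theta_A,\theta_B$ on a convex domain $D\subset\mathbb R^d$. Their choice $r(s)=s^2/\delta$ is the $L^2(L^2)$ model, later studied as unnormalized optimal transport [13]. The choice $r(s)=|s|$ is equivalent to partial transport [8, 19]. To admit sources on points and lines, Maas, Rumpf and Simon [17] introduced general penalties of linear growth, in particular the Huber function, and the energy
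$$\int_0^1\!\!\int_D\theta|v|^2\,dx\,dt+\frac1\delta\int_0^1\Big(\int_Dr(z)\,dx\Big)^2dt.\tag{1.2}$$
They proved that minimizers exist, and found numerically that $\int_D|z|\,dx$ hardly varies in time.

To our knowledge, no counterpart of McCann's theorem is known for (1.1). The closest result is due to Liero, Mielke and Savaré [15], who characterized the convex internal energies for the Hellinger–Kantorovich metric. The corresponding gradient flows are constructed in [11, 12]. In that geometry the source is proportional to the density, and geodesics are superpositions of geodesics between Dirac masses. This structure is in general absent from (1.1), where the source acts per unit volume and characteristics may start or end at any time. Eulerian convexity criteria were developed for nonlinear mobilities in [7] and for reaction–diffusion metrics in [14].

In this paper we solve the convexity problem for (1.1). For convex $f$ with $f(0)=0$, put $\tilde f(s)=f(s)-f'(0)s$ and $P(s)=sf'(s)-f(s)$. The criterion is
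$$-\infty<f'(0)\le0\qquad\text{and}\qquad(\tilde f')^2\le4f''\Big(\tilde f+\frac Pd\Big)\quad\text{on }(0,\infty).\tag{1.3}$$
It implies convexity along every optimal path if $r$ is strictly convex, and along a suitably chosen one in general. It is necessary as soon as $r$ is strictly convex near $0$, as the quadratic and Huber penalties are. Within this class the answer depends neither on the shape of the penalty nor on its weight. For $f(s)=s^p$ with $p>1$, condition (1.3) becomes $\frac4d(p-1)^2+3(p-1)\ge1$, that is,
$$p\ge p_d:=1+\frac2{3+\sqrt{9+16/d}},\qquad p_1=\frac54,\quad p_2=\frac{1+\sqrt{17}}4,\quad p_d\uparrow\frac43.\tag{1.4}$$
Convexity of the entropy, and of $\int\theta^p$ for $1<p<p_d$, is thus lost however expensive the source is made.

The penalty drops out because it never pays to carry mass that can be produced later at no greater cost. This forces the source density to be nondecreasing along trajectories. We prove it by exchange arguments within a ray decomposition, in the spirit of the theory of Monge's problem [6]. Straight characteristics and the mass balance along them were derived formally, for smooth solutions with quadratic penalty, in [13]. Here no smoothness or positivity is assumed.

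Section 2 selects optimal paths and Section 3 decomposes them into rays. We then prove sufficiency of (1.3) and a maximum principle in Section 4. Section 5 proves necessity and contains the main result, Theorem 5.2. Finally, Sections 6 and 7 apply the theory to gradient flows and to the model (1.2).

## 2 Existence of efficient optimal paths

Throughout, $D\subset\mathbb R^d$ is compact and convex with nonempty interior, and $Q=[0,1]\times D$. We write $\mathscr L$ for Lebesgue measure on either set.

**Definition 2.1 (Paths).** A *path* from $\mu_A$ to $\mu_B$ is a triple $X=(\mu,v,\zeta)$. Here $(\mu_t)$ is a weak\* continuous curve in $\mathscr M^+(D)$ with these end points, $\zeta=\zeta_t\,dt$ is a finite signed measure on $Q$, and $v$ is a Borel vector field with $K[X]:=\int_0^1\!\int|v|^2d\mu_t\,dt<\infty$. We require
$$\int\varphi_1\,d\mu_B-\int\varphi_0\,d\mu_A=\int_0^1\!\!\int(\partial_t\varphi+v\cdot\nabla\varphi)\,d\mu_t\,dt+\int\varphi\,d\zeta\qquad\forall\varphi\in C^1(Q).\tag{2.1}$$

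A *penalty* is a convex function $r:\mathbb R\to[0,\infty)$ that vanishes exactly at $0$. Let $r^\infty_\pm=\lim_{s\to\infty}r(\pm s)/s\in(0,\infty]$. For a measure with Lebesgue decomposition $\zeta=z\mathscr L+\zeta^\perp$ we set
$$\mathcal R_r[\zeta]=\int_Qr(z)\,d\mathscr L+r_+^\infty\,(\zeta^\perp)^+(Q)+r_-^\infty\,(\zeta^\perp)^-(Q).$$
This functional is weak\* lower semicontinuous [2, Theorem 2.34]. A path is *optimal for $r$* if it minimizes $\mathcal E_r=K+\mathcal R_r$ among paths with the same end points. The infimum is finite: transport $\mu_A$ to a constant density, change the constant, and transport to $\mu_B$.

We write $\zeta'\preceq\zeta$ if $\mathcal R_r[\zeta']\le\mathcal R_r[\zeta]$ for all penalties. We write $\zeta'\prec\zeta$ if, in addition, the inequality is strict whenever $r$ is strictly convex and $\mathcal R_r[\zeta]<\infty$. Three facts will be used repeatedly.

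**(S1)** We have $\mathcal R_r[\zeta]=\mathcal R_r[\zeta^+]+\mathcal R_r[-\zeta^-]$. The two terms increase with $\zeta^+$ and $\zeta^-$ respectively, strictly where they are finite.

**(S2)** Replacing part of $(\zeta^\perp)^+$ by any positive measure of equal mass gives $\zeta'\preceq\zeta$. If the new measure is nonzero and absolutely continuous, then $\zeta'\prec\zeta$. Indeed, $r(s+h)-r(s)\le r_+^\infty h$ for $h>0$, strictly so for strictly convex $r$. The same holds for the negative part.

**(S3)** Let $z'\ne z$ have the same integral as $z$ and lie pointwise between $z$ and a constant $c$. Replacing $z$ by $z'$ gives $\zeta'\prec\zeta$, because $r(s)-r'(c+)s$ is convex with a minimum at $c$.

If $r$ has affine pieces, mass at rest can be created on an irregular schedule at no extra cost, which destroys convexity. The next definition rules this out.

**Definition 2.2 (Efficient paths).** A path $X'$ *dominates* $X$ if it has the same end points, $K[X']\le K[X]$ and $\zeta'\preceq\zeta$. The path $X$ is *efficient* if no path dominating it satisfies $K[X']<K[X]$ or $\zeta'\prec\zeta$.

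For strictly convex $r$, every optimal path is efficient.

Next we introduce a Lagrangian description. A *particle* is a triple $(a,b,\gamma)$ with $0\le a\le b\le1$ and an absolutely continuous curve $\gamma:[a,b]\to D$. It *is born* at $(a,\gamma(a))$ if $a>0$, and it *dies* at $(b,\gamma(b))$ if $b<1$. A *plan* is a finite measure $\eta$ on particles with finite kinetic energy. Let $\alpha,\omega\in\mathscr M^+(Q)$ be its distributions of births and deaths. If their time marginals are absolutely continuous, then $\eta$ generates a path with
$$\mu_t=\int\mathbf 1_{[a,b]}(t)\,\delta_{\gamma(t)}\,d\eta,\qquad\zeta=\alpha-\omega,\qquad K\le\int\!\!\int_a^b|\dot\gamma|^2dt\,d\eta.\tag{2.2}$$
Here $v$ is the mean velocity, and the inequality is Jensen's. The converse is a version of Smirnov's decomposition [20].

**Lemma 2.3 (Representation by particles).** *Every path is generated by a plan with $\alpha=\zeta^+$, $\omega=\zeta^-$ and equality in (2.2).*

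*Proof.* Add a coordinate $y\in\mathbb R$ and set
$$\hat\mu_t=\mu_t\otimes\delta_0+\int_{\{s>t\}}\delta_{(x,t-s)}\,d\zeta^+(s,x)+\int_{\{s<t\}}\delta_{(x,t-s)}\,d\zeta^-(s,x).$$
This curve solves the continuity equation without source, with velocity $(v,0)$ on $\{y=0\}$ and $(0,1)$ elsewhere. By the superposition principle [3, Theorem 8.2.1], the $\hat\mu_t$ are the time marginals of a measure on integral curves $(\gamma,y)$ of this field.

On such a curve $y$ is nondecreasing, with $y(0)\le0\le y(1)$. Hence $\{y=0\}$ is an interval $[a,b]$, and $y(0)=-a$, $y(1)=1-b$. On this interval $\dot\gamma=v(t,\gamma)$, and outside it $\gamma$ is at rest. Restricting $\hat\mu_t$ to $\{y=0\}$, $\hat\mu_0$ to $\{y<0\}$ and $\hat\mu_1$ to $\{y>0\}$ gives the claim. ∎

To *freeze* a particle that is born and survives until time $1$ means to replace it by particles resting at $\gamma(1)$, with birth time uniformly distributed in $(0,1)$. A particle that is present at time $0$ and dies is frozen at $\gamma(0)$ in the same way. Freezing preserves $\mu_A$ and $\mu_B$ and removes the kinetic energy of the particle.

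**Proposition 2.4 (Existence).** *Every path is dominated by an efficient one. For every penalty, any two measures in $\mathscr M^+(D)$ are joined by an efficient optimal path.*

*Proof.* Let $X_n$ be paths from $\mu_A$ to $\mu_B$ with bounded kinetic energy. We claim that there is a path $X$ such that, along a subsequence,
$$K[X]\le\liminf K[X_n],\qquad\mathcal R_r[\zeta]\le\liminf\mathcal R_r[\zeta_n]\quad\text{for all penalties }r.\tag{2.3}$$

Represent $X_n$ by a plan and delete the particles that are both born and die. The others have total mass at most $\mu_A(D)+\mu_B(D)$. They fall into three classes: born, dying, or neither. In each class, pass to a weak\* limit of the distribution of $(a,\gamma(a),b,\gamma(b))$ on $Q\times Q$, and join the end points by segments. The energy $|\gamma(b)-\gamma(a)|^2/(b-a)$ of a segment is lower semicontinuous in its end points, and is minimal among curves joining them. This gives the bound on the kinetic energy.

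The limits $\alpha,\omega$ of the birth and death measures satisfy
$$\mathcal R_r[\alpha]+\mathcal R_r[-\omega]\le\liminf\mathcal R_r[\zeta_n],$$
but they may be concentrated in time. We therefore freeze the particles belonging to $\alpha^\perp$ and $\omega^\perp$, including any limit births and deaths at the times $0$ and $1$. The time marginals are now absolutely continuous, and (S1), (S2) give (2.3).

By (2.3), optimal paths exist. Likewise, for $r_0(s)=\sqrt{1+s^2}-1$, the finite functional $\mathcal E_{r_0}$ attains its minimum among the paths dominating a given one. Such a minimizer is efficient, and it is optimal for $r$ if the given path is. ∎

**Remark 2.5.** In particular, minimizers whose source disintegrates in time exist for penalties of linear growth even without the square in (1.2). This point was left open in [17, Remark 2.3].

## 3 Decomposition of optimal paths into rays

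In this section $\mu_A=\theta_A\mathscr L$ and $\mu_B=\theta_B\mathscr L$. The path $X$ is optimal for some penalty, and $\eta$ is a plan as in Lemma 2.3.

**Lemma 3.1 (Exchange properties).**

1. *Almost every particle has $a=0$ or $b=1$, and moves with constant velocity.*
2. *For $s_0<s_1$, the distribution of $(\gamma(s_0),\gamma(s_1))$ under $\eta$ restricted to $\{[a,b]\supset[s_0,s_1]\}$ is an optimal coupling for the quadratic cost.*
3. *If $N\subset Q$ is a Lebesgue null set, almost every particle that is born or dies in $N$ is at rest. If $X$ is efficient, then $\zeta\ll\mathscr L$.*

*Proof.* Deleting particles with $a>0$ and $b<1$ lowers the energy by (S1). Straightening trajectories, or reconnecting the positions at $s_0$ and $s_1$ by a better coupling, lowers $K$ and leaves $\zeta$ unchanged. This proves (1) and (2).

For (3), freeze the particles born in $N$. By (S2) the source cost does not increase, so these particles had no kinetic energy. Their new birth measure is at most $dt\otimes\mu_B$, hence absolutely continuous. Thus $\zeta'\prec\zeta$ unless $\zeta^+(N)=0$. Deaths are treated in the same way. ∎

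We recall the following results of Brenier and McCann; see [18, Proposition 1.3 and Theorem 4.4] and [21, Chapter 2]. An optimal coupling for the quadratic cost has monotone support. If its first marginal is absolutely continuous, it is concentrated on the graph of $\nabla u$ for a convex function $u$. For a density $h$ and $0\le\tau<1$, the map $T=(1-\tau)\mathrm{id}+\tau\nabla u$ sends $h\mathscr L$ to a measure with a density $\bar h$, and
$$\bar h(T(x))\,\det\big((1-\tau)\mathrm{Id}+\tau\nabla^2u(x)\big)=h(x)\qquad\text{for }h\mathscr L\text{-a.e. }x.\tag{3.1}$$
Here $\nabla^2u\ge0$ is the Alexandrov Hessian.

A *line* is an affine map $\ell:[0,1]\to\mathbb R^d$. It is *moving* if $\dot\ell\ne0$ and *resting* otherwise. We write $e_t(\ell)=\ell(t)$.

**Proposition 3.2 (Rays).** *There are a finite measure $q$ on lines and Borel functions $m_\ell(t)\ge0$ and $J_\ell(t)$ such that the following holds after discarding a $q$-null set.*

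*(a) The set $U_\ell=\{t:m_\ell(t)>0\}$ has the form $[0,b_\ell)\cup(a_\ell,1]$, where the intervals may be empty or overlap. On each component of $U_\ell$, the function $J_\ell$ is a positive polynomial and $J_\ell^{1/d}$ is concave.*

*(b) For every $t\in[0,1]$, the map $e_t$ is injective on $L_t=\{\ell:t\in U_\ell\}$. It sends $m_\ell(t)\,q$ to $\mu_t$, and $J_\ell(t)\,q|_{L_t}$ to the restriction of $\mathscr L$ to a Borel set. Consequently $\mu_t$ has a density $\theta_t$, which vanishes off that set, and $\theta_t(\ell(t))=m_\ell(t)/J_\ell(t)$ for a.e. $\ell\in L_t$.*

*(c) On every moving line, and on every line if $X$ is efficient, $m_\ell$ is absolutely continuous on $[0,1]$. Moreover, $z_\ell:=\dot m_\ell/J_\ell$ has a nondecreasing representative on the interior of each component of $U_\ell$.*

*Proof.* *Step 1: mass on a line.* The source does not charge $t=0$ or $t=1$. By Lemma 3.1(1), almost every particle therefore has $a<b$ and determines a line. Let $q$ be the distribution of these lines, and disintegrate $\eta=\int\eta_\ell\,dq$. Let $m_\ell(t)$ be the $\eta_\ell$-probability that $t$ lies in the interior of $[a,b]$ relative to $[0,1]$. Then $U_\ell$ has the stated form, $(e_t)_\#(m_\ell(t)q)=\mu_t$ for every $t$, and
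$$K[X]=\int\!\!\int_0^1|\dot\ell|^2m_\ell(t)\,dt\,dq.$$
For an interval $I=[s_0,s_1]$ with rational end points, put $A_I=\{\ell:\eta_\ell([a,b]\supset I)>0\}$. The set $U_\ell$ is the union of the relative interiors of those $I$ for which $\ell\in A_I$. Intervals of the form $[0,s]$ and $[s,1]$ with $0<s<1$ already suffice.

*Step 2: lines do not cross.* The measure $q|_{A_I}$ has the same null sets as the distribution of lines of the particles alive throughout $I$. By Lemma 3.1(2) we may therefore assume that
$$\big(\ell(s_0)-\ell'(s_0)\big)\cdot\big(\ell(s_1)-\ell'(s_1)\big)\ge0\qquad\text{for all }\ell,\ell'\in A_I.\tag{3.2}$$
For $0<t<1$, two lines in $L_t$ belong to a common $A_I$ with $s_0<t<s_1$. If they meet at time $t$, the left side of (3.2) equals $-(t-s_0)(s_1-t)|\dot\ell-\dot\ell'|^2$, so they coincide.

For $I=[0,s]$, the measure $(e_0)_\#q|_{A_I}$ is absolutely continuous with respect to $\mu_A$, and so has a Lebesgue density $h$. We may thus assume that $\ell(s)=\nabla u(\ell(0))$ on $A_I$, with $u$ convex. This gives injectivity at $t=0$. The case $t=1$ is symmetric.

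*Step 3: the Jacobian.* For $I=[0,s]$ and $0\le t<s$, set
$$J^I_\ell(t)=\frac1{h(\ell(0))}\det\Big(\big(1-\tfrac ts\big)\mathrm{Id}+\tfrac ts\nabla^2u(\ell(0))\Big).$$
Define $J^I_\ell$ symmetrically for $I=[s,1]$. These are positive polynomials in $t$ with concave $d$-th root. By (3.1) and Step 2, the measure $(e_t)_\#q|_{L_t}$ has a density $h_t$, and $h_t(\ell(t))=1/J_\ell^I(t)$ for a.e. $\ell\in A_I$. Using this for rational $t$, we see that the polynomials $J_\ell^I$ agree where their domains overlap. They define $J_\ell$, and (a) and (b) follow.

*Step 4: absolute continuity.* Let $E(t,\ell)=(t,\ell(t))$. We claim that $E$ maps $dt\otimes q$-null sets to Lebesgue null sets. Let $\bar t$ be the midpoint of $I$. We may assume that $h_{\bar t}(\ell(\bar t))>0$ on $A_I$. If we parametrize $A_I$ by $x=\ell(\bar t)$, then $q|_{A_I}$ has the same null sets as $\mathscr L$ on the parameter set. By (3.2), $\frac12|I|\,|\dot\ell-\dot\ell'|\le|x-x'|$. Hence $E$ is Lipschitz in $(t,x)$. The countably many sets $A_I$ cover almost all lines, which proves the claim.

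Let $\Lambda$ be the set of all lines if $X$ is efficient, and the set of moving lines otherwise. Let $\alpha_\ell,\omega_\ell$ be the distributions of birth and death times under $\eta_\ell$. Then $\zeta^+$ and $\zeta^-$ are the images under $E$ of $\alpha_\ell(dt)q(d\ell)$ and $\omega_\ell(dt)q(d\ell)$. By the claim and Lemma 3.1(3), the latter measures are absolutely continuous with respect to $dt\otimes q$ on $[0,1]\times\Lambda$. So for a.e. $\ell\in\Lambda$ the function $m_\ell$ is absolutely continuous, with $\dot m_\ell\,dt=\alpha_\ell-\omega_\ell$.

On any line, births and deaths occur in $\overline U_\ell$. The set $\overline U_\ell\setminus U_\ell$ has at most two points, so by the claim it contributes only to $\zeta^\perp$. Together with (b), this gives
$$z(t,\ell(t))=\dot m_\ell(t)/J_\ell(t)\qquad\text{for a.e. }\ell\in\Lambda\text{ and a.e. }t\in U_\ell.\tag{3.3}$$

*Step 5: postponing production.* Suppose that monotonicity fails on a subset of $\Lambda$ of positive measure. Then there are rational numbers $c$ and $s_0<s_1<s_2$, and a set $\Lambda'\subset\Lambda$ of positive measure, such that for $\ell\in\Lambda'$ we have $[s_0,s_2]\subset U_\ell$ and
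$$\int_{s_0}^{s_1}(z_\ell-c)_+J_\ell\,dt>0,\qquad\int_{s_1}^{s_2}(c-z_\ell)_+J_\ell\,dt>0.$$
On these lines set
$$z'_\ell=z_\ell-\varepsilon_1(z_\ell-c)_+\mathbf 1_{[s_0,s_1]}+\varepsilon_2(c-z_\ell)_+\mathbf 1_{[s_1,s_2]},\qquad\chi_\ell(t)=\int_{s_0}^t(z'_\ell-z_\ell)J_\ell\,ds.$$
Choose $\varepsilon_1,\varepsilon_2\in(0,1)$, measurably in $\ell$, such that $\chi_\ell(s_2)=0$ and $|\chi_\ell|\le\min_{[s_0,s_2]}m_\ell$. Extend $\chi_\ell$ by zero outside $[s_0,s_2]$. Then $\chi_\ell\le0$ and $\chi_\ell\not\equiv0$.

Replacing $m_\ell$ by $m_\ell+\chi_\ell$ gives a path $X'$ with the same end points. By (3.3), (b) and (S3), its source satisfies $\zeta'\prec\zeta$. Furthermore,
$$K[X']\le K[X]+\int_{\Lambda'}\!\int|\dot\ell|^2\chi_\ell\,dt\,dq\le K[X].$$
This is impossible if $X$ is efficient. Otherwise $\Lambda'$ consists of moving lines and the last inequality is strict, which contradicts optimality. ∎

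At a fixed point in space the source has the opposite monotonicity.

**Lemma 3.3 (Concavity of the mass).** *If $X$ is efficient, then $z(\cdot,x)$ is essentially nonincreasing for a.e. $x$. In particular, $t\mapsto\mu_t(D)$ is concave.*

*Proof.* Otherwise we repeat the construction of Step 5 at fixed $x$, with $J=1$ and the signs reversed. That is, we raise $z$ towards $c$ at earlier times and lower it towards $c$ at later times. This adds a density $\chi\ge0$ at rest, which vanishes at $t=0$ and $t=1$. The kinetic energy does not increase, and $\zeta'\prec\zeta$ by (S3), a contradiction. Since $\zeta^\perp=0$, we have $\frac d{dt}\mu_t(D)=\int_Dz\,dx$, and concavity follows. ∎

## 4 Convexity of internal energies

From now on $f:[0,\infty)\to\mathbb R$ is continuous and convex, of class $C^2$ on $(0,\infty)$, and $f(0)=0$. The pressure $P$ is then nonnegative, with $P'(s)=sf''(s)$.

**Definition 4.1 (Admissible energies).** We call $f$ *admissible* if it satisfies (1.3).

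If $f'(0)$ is finite and $w=z-sk$, then
$$f''(s)(z-sk)^2+\tilde f'(s)zk-\Big(1-\frac1d\Big)P(s)k^2=f''(s)w^2+\tilde f'(s)wk+\Big(\tilde f(s)+\frac{P(s)}d\Big)k^2.\tag{4.1}$$
The second condition in (1.3) thus says exactly that this quadratic form in $(z,k)$ is nonnegative for every $s>0$. It holds in all dimensions if and only if $\tilde f^{3/4}$ is convex.

**Lemma 4.2 (Convexity on one ray).** *Let $f$ be admissible with $f'(0)=0$, and let $m,J,U,z$ be as in Proposition 3.2(a) and (c). Define $G=Jf(m/J)$ on $U$ and $G=0$ elsewhere. Then $G$ is convex on $[0,1]$.*

*Proof.* In the interior of a component of $U$, the monotone function $z$ is locally bounded. Hence $\theta=m/J$ is positive and locally Lipschitz there, with $\dot\theta=z-\theta k$, where $k=\dot J/J$. We obtain $\dot G=f'(\theta)zJ-P(\theta)\dot J$ and, in the sense of measures,
$$\ddot G=f'(\theta)J\,\dot z+J\big[f''(\theta)(z-\theta k)^2+f'(\theta)zk\big]-P(\theta)\ddot J.\tag{4.2}$$
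The first term is nonnegative. Concavity of $J^{1/d}$ means $\ddot J\le(1-\frac1d)k^2J$. So $\ddot G\ge0$ by (4.1). Since $G$ is continuous on $U$, it is convex on each component.

Consider now a component $(a,1]$, so that $m(a)=0$, and fix $t_0\in(a,1)$. For $a<s<t<t_0$ we have $z(s)\le z(t_0)$. Concavity of $J^{1/d}$ gives $J(s)\le\big(\frac{1-a}{1-t_0}\big)^dJ(t)$. Therefore
$$0<\theta(t)=\frac1{J(t)}\int_a^tzJ\,ds\le C(t-a),$$
and $G(t)\to0$ as $t\downarrow a$. A nonnegative convex function that vanishes at an end point remains convex when extended by zero beyond it. A component $[0,b)$ is treated symmetrically, and $G$ is the sum of at most two such extensions. ∎

**Theorem 4.3 (Displacement convexity with sources).** *Let $r$ be any penalty, and let $\theta_A,\theta_B\in L^1(D)$ be nonnegative. Along every efficient optimal path between them, $t\mapsto\mathcal F[\theta_t]\in(-\infty,\infty]$ is convex on $[0,1]$ for every admissible $f$. Such a path exists, and for strictly convex $r$ every optimal path is efficient.*

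*Proof.* Let $G_\ell$ be the function of Lemma 4.2 for $\tilde f$ and the line $\ell$. Proposition 3.2(b) gives, for every $t\in[0,1]$,
$$\mathcal F[\theta_t]=\int G_\ell(t)\,dq(\ell)+f'(0)\,\mu_t(D).$$
The first term is convex by Lemma 4.2. The second is convex by Lemma 3.3, since $f'(0)\le0$. Existence was shown in Proposition 2.4. ∎

For the supremum norm no selection is needed: interpolation never exceeds the largest gray value of the input.

**Theorem 4.4 (Maximum principle).** *For every penalty, every optimal path between densities $\theta_A,\theta_B\le M$ satisfies $\theta_t\le M$ for all $t$.*

*Proof.* On almost every moving line in $L_t$, Lemma 4.2 with $f(s)=s^p$ gives $J_\ell(t)\,\theta_t(\ell(t))^p\le C_\ell M^p$ for all $p\ge2$. Letting $p\to\infty$ yields $\theta_t(\ell(t))\le M$.

Almost no resting line carries both births and deaths. Otherwise we could replace equal amounts of born and dying particles by particles that rest there throughout $[0,1]$, which lowers the energy by (S1). Thus the resting mass at time $t$ is bounded by $\mu_A$ at points without births, and by $\mu_B$ at points without deaths. By Proposition 3.2(b), the resting and the moving mass are mutually singular, and the claim follows. ∎

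## 5 Necessity of the convexity condition

The usual test for necessity concentrates the density near one point. It does not work here, because the term $f''(\theta)z^2$ in (4.2) also contributes where the density is small. Instead, we fill the whole domain with small coated balls, as in Hashin's construction for composite materials [10].

**Proposition 5.1 (Necessity).** *Let the penalty $r$ be strictly convex on some interval $[0,\bar z]$ with $\bar z>0$. Suppose that any two bounded densities are joined by an optimal path satisfying*
$$\mathcal F[\theta_{1/2}]\le\tfrac12\mathcal F[\theta_A]+\tfrac12\mathcal F[\theta_B].\tag{5.1}$$
*Then $f$ is admissible.*

*Proof.* *Step 1: a test for optimality.* Put $\lambda_0=r'(0+)/2\ge0$, and choose $\lambda_1>\lambda_0$ with $2\lambda_1<r'(\bar z-)$. For $\lambda\in[\lambda_0,\lambda_1]$, the function $s\mapsto r(s)-2\lambda s$ has a unique minimizer $g(\lambda)$. The function $g$ is continuous and nondecreasing, and it vanishes exactly at $\lambda_0$.

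Let $\phi\in C^1(Q)$ satisfy $\partial_t\phi+\frac12|\nabla\phi|^2\le0$. By (2.1), every path satisfies
$$\mathcal E_r\ge2\!\int\phi_1d\mu_B-2\!\int\phi_0\,d\mu_A+\int_0^1\!\!\int|v-\nabla\phi|^2d\mu_t\,dt+\Big(\mathcal R_r[\zeta]-2\!\int\phi\,d\zeta\Big).\tag{5.2}$$
Equality holds if $\phi$ solves the Hamilton–Jacobi equation $\partial_t\phi+\frac12|\nabla\phi|^2=0$. For continuous $\phi$ with values in $[\lambda_0,\lambda_1]$, the last bracket has the unique minimizer $\zeta=g(\phi)\mathscr L$.

Suppose that $\phi$ is a smooth solution with such values, and that $\nabla\phi=0$ near $\partial D$. The linear continuity equation with $v=\nabla\phi$ and $z=g(\phi)$ has a unique solution for each initial density. By (5.2), it is the only optimal path between its end points.

*Step 2: an inequality on the unit ball $\mathbb B$.* Let $\psi\in C_c^\infty(\mathbb B)$, and let $\vartheta$ be measurable on $\mathbb B$ with values in a compact subset of $(0,\infty)$. For small $t$, set
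$$J(t,x)=\det(\mathrm{Id}+t\nabla^2\psi(x)),\qquad F(t)=\int_{\mathbb B}J(t,x)\,f\Big(\frac{\vartheta(x)+\int_0^tJ(s,x)\,ds}{J(t,x)}\Big)dx.$$
Fix a small $\tau>0$, and choose $\lambda\in(\lambda_0,\lambda_1)$ with $g(\lambda)=\tau$. For $\varepsilon>0$, take finitely many disjoint balls $B(x_i,\varepsilon_i)\subset D$ with $\varepsilon_i\le\varepsilon$ that cover $D$ up to volume $\varepsilon$. On the $i$-th ball define
$$\phi_0(x)=\lambda+\tau\varepsilon_i^2\,\psi\Big(\frac{x-x_i}{\varepsilon_i}\Big),\qquad\theta_A(x)=\vartheta\Big(\frac{x-x_i}{\varepsilon_i}\Big).$$
Elsewhere put $\phi_0=\lambda$ and $\theta_A=1$.

Since $\tau$ is small, $Y_t=\mathrm{id}+t\nabla\phi_0$ is a diffeomorphism preserving each ball for all $t\in[0,1]$. The formula $\phi_t\circ Y_t=\phi_0+\frac t2|\nabla\phi_0|^2$ defines a smooth solution of the Hamilton–Jacobi equation, with $\phi=\lambda+O(\varepsilon^2)$. The unique optimal path of Step 1 is given by
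$$\theta_t(Y_t)\det\nabla Y_t=\theta_A+\int_0^tg(\phi_s\circ Y_s)\det\nabla Y_s\,ds.$$
As $\varepsilon\to0$ we have $g(\phi)\to\tau$ uniformly, and hence $\mathcal F[\theta_t]\to\frac{|D|}{|\mathbb B|}F(\tau t)$. Now (5.1) gives $2F(\tau/2)\le F(0)+F(\tau)$ for all small $\tau$, so $F''(0)\ge0$. By (4.2) with $z=1$, this reads
$$\int_{\mathbb B}f''(\vartheta)(1-\vartheta\Delta\psi)^2+f'(\vartheta)\Delta\psi-P(\vartheta)\big((\Delta\psi)^2-|\nabla^2\psi|^2\big)\,dx\ge0.\tag{5.3}$$
By density, (5.3) holds for all $\psi\in H^2_0(\mathbb B)$.

*Step 3: coated balls.* Fix $s,\sigma>0$ and $k\ne0$. Let $\mathbb B'\subset\mathbb B$ be the concentric ball with $|\mathbb B\setminus\mathbb B'|=\sigma|k|\,|\mathbb B'|$. Choose $\vartheta$ and a radial function $\psi\in H^2(\mathbb B)$, vanishing on $\partial\mathbb B$, with
$$(\vartheta,\Delta\psi)=(s,k)\ \text{ in }\mathbb B',\qquad(\vartheta,\Delta\psi)=\Big(\sigma,-\frac{\operatorname{sgn}k}\sigma\Big)\ \text{ in }\mathbb B\setminus\mathbb B'.$$
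Since $\Delta\psi$ has mean zero, the normal derivative vanishes on $\partial\mathbb B$, and $\psi\in H_0^2(\mathbb B)$. Integration by parts shows that $(\Delta\psi)^2-|\nabla^2\psi|^2$ has mean zero as well. In $\mathbb B'$ we have $\nabla^2\psi=\frac kd\mathrm{Id}$. Dividing (5.3) by $|\mathbb B'|$ therefore gives
$$f''(s)(1-sk)^2+\big(f'(s)-f'(\sigma)\big)k-\Big(1-\frac1d\Big)\big(P(s)-P(\sigma)\big)k^2+4\sigma f''(\sigma)k_+\ge0.\tag{5.4}$$

For $k=-1$ and $\sigma<s$ we get $f'(s)-f'(\sigma)\le(1+s)^2f''(s)$. Hence $f'(0)>-\infty$. It follows that $P(\sigma)\to0$ as $\sigma\to0$. Moreover $f''$ is integrable near $0$, so $\sigma f''(\sigma)\to0$ along some sequence $\sigma\to0$. Passing to the limit in (5.4), we find that the form (4.1) is nonnegative for $z=1$ and all $k\ne0$. By homogeneity and continuity it is nonnegative everywhere.

*Step 4: the sign of $f'(0)$.* Let $x_0$ be an interior point of $D$. For small $\varepsilon>0$, put
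$$\bar\phi(t,x)=\lambda_0+\varepsilon-\frac{|x-x_0|^2}{2(2-t)},\qquad\phi=\max(\bar\phi,\lambda_0).$$
The function $\bar\phi$ solves the Hamilton–Jacobi equation. Consider the path starting at $\theta_A=0$ with $v=\nabla\bar\phi$ and $z=g(\phi)$, and let $\theta_B$ be its end point. Its trajectories are the lines $x_0+(2-t)y$, along which $\bar\phi$ is nondecreasing. So its mass stays in $\{\bar\phi=\phi\}$, and its density is at most $2^dg(\lambda_0+\varepsilon)$.

If $S$ is smooth with $0\le S'\le1$, then $S\circ\bar\phi$ is a subsolution. Such functions approximate $\phi$ uniformly. Hence (5.2) holds for $\phi$ once the term containing $v$ is dropped. Our path gives equality, as one sees by testing with $\bar\phi$. It is therefore optimal, and every optimal path from $0$ to $\theta_B$ has the source $g(\phi)$.

By scaling, every such path satisfies $\frac d{dt}\mu_t(D)=C_\varepsilon(2-t)^{d/2}$ with $C_\varepsilon>0$. Thus $\mu_{1/2}(D)=c_d\,\mu_B(D)$, where $c_d>\frac12$ does not depend on $\varepsilon$. Convexity of $f$ and (5.1) give
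$$c_df'(0)\,\mu_B(D)\le\mathcal F[\theta_{1/2}]\le\tfrac12\mathcal F[\theta_B]=\tfrac12\big(f'(0)+o(1)\big)\mu_B(D)\qquad(\varepsilon\to0).$$
Hence $f'(0)\le0$. ∎

We can now state the complete characterization.

**Theorem 5.2 (Characterization of convex internal energies).** *Let $f:[0,\infty)\to\mathbb R$ be continuous and convex, of class $C^2$ on $(0,\infty)$, with $f(0)=0$. The following are equivalent.*

1. *The function $f$ satisfies (1.3).*
2. *For every penalty, $\mathcal F$ is convex along every efficient optimal path between integrable densities.*
3. *For some penalty that is strictly convex near $0$, any two bounded densities are joined by an optimal path satisfying (5.1).*

*In particular, $\int\theta^p$ with $p>1$ has these properties if and only if $p\ge p_d$. The entropy $\int\theta\log\theta$ and the energies $-\int\theta^p$ with $0<p<1$ do not have them.*

*Proof.* Theorem 4.3 shows that (1) implies (2). Proposition 2.4 shows that (2) implies (3), and Proposition 5.1 that (3) implies (1). The threshold for powers is (1.4), and the remaining examples have $f'(0)=-\infty$. ∎

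## 6 Gradient flows for the $L^2(L^2)$ metric

Let $r(s)=s^2/\delta$ and $\mathcal W_\delta=(\min\mathcal E_r)^{1/2}$. This is the distance of [16]. By [16, Theorem 2.5], optimal paths are constant speed geodesics, and $\mathcal W_\delta$ is the infimum of the lengths $\int_0^1(\int\theta|v|^2+z^2/\delta\,dx)^{1/2}dt$. By Theorem 4.4, the set $L^\infty_+$ of bounded nonnegative densities contains every optimal path between its points.

For $\theta\in L_+^\infty$ and $\phi,\psi\in H^1(D)$, write
$$\langle\phi,\psi\rangle_\theta=\int_D\theta\,\nabla\phi\cdot\nabla\psi+\delta\,\phi\psi\,dx,\qquad\|\psi\|_\theta^2=\langle\psi,\psi\rangle_\theta.$$
Fix $\sigma\in L_+^\infty$ and put $H=\frac12\mathcal W_\delta^2(\cdot,\sigma)$. The next lemma converts convexity into a first-order inequality. Its last step adapts an argument of Ambrosio, Gigli and Savaré [4].

**Lemma 6.1 (Subgradients of the squared distance).** *Let $f$ be admissible. Let $\theta\in L_+^\infty$ be bounded away from zero, with $\xi:=f'(\theta)\in H^1(D)$. Then there is $\phi\in H^1(D)$ such that*
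$$H(\rho)\ge H(\theta)-\int\phi\,(\rho-\theta)\,dx\quad\forall\rho\in L_+^\infty,\qquad\quad\langle\phi,\xi\rangle_\theta\le\mathcal F[\sigma]-\mathcal F[\theta].\tag{6.1}$$

*Proof.* Put $W=\mathcal W_\delta(\theta,\sigma)$. For $h\in L^\infty$, define $\psi_h\in H^1$ by $\langle\psi_h,\psi\rangle_\theta=\int h\psi$ for all $\psi\in H^1$. For small $\varepsilon$, the densities $\theta+t\varepsilon h$ form a path with momentum $\varepsilon\theta\nabla\psi_h$ and source $\varepsilon\delta\psi_h$. Its energy is $\varepsilon^2(1+O(\varepsilon))\|\psi_h\|_\theta^2$.

The function $H$ is convex in the linear sense, since $\mathcal E_r$ is convex in density, momentum and source. By the triangle inequality, its directional derivatives satisfy $H'(\theta;h)\le W\|\psi_h\|_\theta$. The Hahn–Banach theorem provides a linear functional below $H'(\theta;\cdot)$. By the Riesz theorem it has the form $h\mapsto-\langle\phi,\psi_h\rangle_\theta=-\int\phi h$, with $\|\phi\|_\theta\le W$. This proves the first inequality.

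Let $(\rho_s)$ be an optimal path from $\theta$ to $\sigma$, and put $u_s=(\rho_s-\theta)/s$. The $\rho_s$ are uniformly bounded by Theorem 4.4. Hence we may test the continuity equation with any $\psi\in H^1$, and $\|\psi\|_{\rho_s}\to\|\psi\|_\theta$ as $s\to0$. The energy spent on $[0,s]$ is $sW^2$, so the Cauchy–Schwarz inequality gives
$$\limsup_{s\to0}\int\psi u_s\,dx\le W\|\psi\|_\theta.$$
Since $H(\rho_s)=\frac12(1-s)^2W^2$, the first inequality in (6.1) gives $\int\phi u_s\ge(1-\frac s2)W^2$. Taking $\psi=\phi-\varepsilon\xi$, we obtain
$$W^2-\varepsilon\liminf_{s\to0}\int\xi u_s\,dx\le\tfrac12W^2+\tfrac12\|\phi-\varepsilon\xi\|_\theta^2\le W^2-\varepsilon\langle\phi,\xi\rangle_\theta+\tfrac12\varepsilon^2\|\xi\|_\theta^2.$$
Letting $\varepsilon\downarrow0$ yields $\langle\phi,\xi\rangle_\theta\le\liminf\int\xi u_s$. Finally, convexity of $f$ and Theorem 4.3 give
$$\int\xi u_s\,dx\le\frac{\mathcal F[\rho_s]-\mathcal F[\theta]}s\le\mathcal F[\sigma]-\mathcal F[\theta].\qquad∎$$

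We now consider the equation
$$\partial_t\theta=\Delta P(\theta)-\delta f'(\theta)\tag{6.2}$$
with no-flux boundary conditions. A *weak solution* is bounded, nonnegative and weakly continuous in time. It has $P(\theta)\in L^2_{\rm loc}([0,\infty);H^1)$ and satisfies (6.2) in $(H^1)^*$.

**Theorem 6.2 (Contractive gradient flow).** *Let $f$ be admissible, with $f''>0$ on $(0,\infty)$. For every initial value $\theta_0\in L_+^\infty$, equation (6.2) has a weak solution that satisfies the evolution variational inequality*
$$\tfrac12\mathcal W_\delta^2(\theta_t,\sigma)-\tfrac12\mathcal W_\delta^2(\theta_s,\sigma)\le\int_s^t\mathcal F[\sigma]-\mathcal F[\theta_u]\,du\qquad\forall\,0\le s\le t,\ \sigma\in L_+^\infty.\tag{6.3}$$
*For any two such solutions, $t\mapsto\mathcal W_\delta(\theta_t,\hat\theta_t)$ is nonincreasing.*

*Proof.* Replace $f$ by the admissible function $f_n(s)=f(s)-s/n$, which has the same pressure, and $\theta_0$ by $\theta_0+1/n$. Since $\tilde f+P/d\le s\tilde f'$, condition (1.3) implies $\tilde f'\le4sf''$. Thus $f'(s)\to\infty$ as $s\to\infty$. We can therefore choose intervals $[s_n,\bar s]\subset(0,\infty)$ that contain the range of the initial value and satisfy $f_n'(s_n)<0<f_n'(\bar s)$.

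On this range the equation is uniformly parabolic with Lipschitz nonlinearities, and the end points are a subsolution and a supersolution. Standard theory [1] gives a solution $\theta^n\in L^2_{\rm loc}(H^1)\cap H^1_{\rm loc}((H^1)^*)$ with values in $[s_n,\bar s]$.

Put $\xi=f_n'(\theta^n)$. The curve $\theta^n$ solves the continuity equation with $v=-\nabla\xi$ and $z=-\delta\xi$, so $t\mapsto H(\theta_t^n)$ is locally absolutely continuous. At almost every $t$ this function is differentiable, $\xi_t\in H^1$, and $\theta^n$ has the derivative $-\langle\xi_t,\cdot\rangle_{\theta^n_t}$ in $(H^1)^*$. At such a time, take $\phi$ from Lemma 6.1. The function $u\mapsto H(\theta^n_u)+\int\phi\,\theta^n_u$ is minimal at $u=t$, and therefore
$$\frac d{dt}H(\theta_t^n)=\langle\phi,\xi_t\rangle_{\theta_t^n}\le\int_Df_n(\sigma)-f_n(\theta_t^n)\,dx.$$
This proves (6.3) for the approximate problem.

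On bounded time intervals, testing with $P(\theta^n)$ bounds $P(\theta^n)$ in $L^2(H^1)$. The equation then bounds $\partial_t\theta^n$ in $L^2((H^1)^*)$. By the Arzelà–Ascoli theorem, a subsequence converges in $(H^1)^*$, locally uniformly in time. Along it,
$$\iint(\theta^n-\theta^j)\big(P(\theta^n)-P(\theta^j)\big)\,dx\,dt\to0\qquad(n,j\to\infty).$$
Since $P$ is strictly increasing, $\theta^n$ converges in measure. Its limit $\theta$ is a weak solution.

Weak convergence of densities implies convergence in $\mathcal W_\delta$. Indeed, one can equalize the masses by adding small constants, and for equal masses $\mathcal W_\delta$ is at most the Wasserstein distance. Hence (6.3) passes to the limit.

For two solutions, the function $\Theta(t,s)=\mathcal W_\delta^2(\theta_t,\hat\theta_s)$ is continuous. Adding their inequalities (6.3) gives $\partial_t\Theta+\partial_s\Theta\le0$ in distributions. So $\Theta(t,t)$ is nonincreasing. ∎

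**Remark 6.3.** For $f(s)=s^p/(p-1)$, equation (6.2) is the porous medium equation with absorption,
$$\partial_t\theta=\Delta\theta^p-\frac{\delta p}{p-1}\,\theta^{p-1}.$$
Theorem 6.2 covers all $p\ge p_d$, including the exponents $p_d\le p<2$ for which the absorption is not Lipschitz. The range is sharp for (6.3). A flow satisfying this inequality forces $\mathcal F$ to be convex along all geodesics [9, Theorem 3.2], and Theorem 5.2 excludes this for $1<p<p_d$.

## 7 Consequences for the $L^2$–Huber model

Finally, we return to (1.2). Let $r$ be the Huber function, with $r(s)=s^2/(2\beta)$ for $|s|\le\beta$ and $r(s)=|s|-\beta/2$ otherwise. For $\beta=0$ let $r(s)=|s|$. For a path, put $R(t)=\int_Dr(z_t)\,dx+|\zeta_t^\perp|(D)$. Then $\mathcal R_r[\zeta]=\int_0^1R\,dt$, and the energy (1.2) is $K+\frac1\delta\int_0^1R^2dt$. Minimizers exist by [17, Theorem 2.4]. Note that
$$R(t)\le|\zeta_t|(D)\le R(t)+\tfrac12\beta|D|.\tag{7.1}$$

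**Theorem 7.1 (Constant source rate).** *Let $X$ minimize (1.2) between distinct measures $\mu_A,\mu_B$.*

1. *Either $R$ is a.e. constant, or $R\le\frac12\beta|D|$ a.e. The first alternative holds if $\beta=0$ or $|\mu_A(D)-\mu_B(D)|>\beta|D|$.*
2. *If $R$ is constant, then $X$ is optimal for a positive multiple of $r$. In particular, it obeys the maximum principle of Theorem 4.4.*
3. *If $\beta=0$ and the end points have densities, then (1.2) has a minimizer along which all admissible energies are convex.*

*Proof.* (1) Represent $X$ by a plan. As before, no particle is both born and dies. Call $(|z_t|-\beta)_+\mathscr L+|\zeta_t^\perp|$ the *excess* at time $t$, and let $e(t)\le R(t)$ be its mass. Removing part of the excess lowers $R(t)$ by exactly the removed mass. Adding any source raises $R(t)$ by at most the added mass. Moreover, $e(t)>0$ whenever $R(t)>\frac12\beta|D|$.

Let $R_*=\operatorname{ess\,inf}R$. Suppose that $T=\{R>c\}$ has positive measure for some $c>\max(R_*,\frac12\beta|D|)$. Choose $c'\in(R_*,c)$ and put $T'=\{R<c'\}$. Freeze the particles responsible for a fraction $\varepsilon$ of the excess at times in $T$, but distribute their new birth and death times uniformly over $T'$. The kinetic energy does not increase, while $\int R^2dt$ changes by at most
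$$-2\varepsilon(c-c')\int_Te\,dt+O(\varepsilon^2).$$
This is negative for small $\varepsilon$, a contradiction. Hence $R\le\max(R_*,\frac12\beta|D|)$ a.e., which is the dichotomy. In the second alternative, (7.1) bounds the difference of the masses by $\beta|D|$. For $\beta=0$ that alternative also makes $R$ constant.

(2) Let $X'$ be any competitor. Delete its particles that are both born and die, and then freeze all of its excess. This increases neither $K[X']$ nor $\int R'dt$, and it makes $R'$ bounded. Comparing $X$ with $(1-\varepsilon)X+\varepsilon X'$ in the variables mass, momentum and source, and letting $\varepsilon\downarrow0$, we obtain
$$0\le K[X']-K[X]+\frac{2R_*}\delta\int_0^1(R'-R)\,dt.$$
If $R_*=0$, comparison with the linear interpolation gives $K[X]=0$, and so $\mu_A=\mu_B$. Thus $R_*>0$, and $X$ is optimal for the penalty $2R_*r/\delta$.

(3) Let $X'$ be an efficient path dominating $X$. By (2) it is optimal for a multiple of $|\cdot|$. Freezing all its born and dying particles does not increase $|\zeta'|(Q)$, so these particles are at rest. Freezing therefore replaces the absolutely continuous source $\zeta'$ by its time average. By Jensen's inequality and efficiency, $\zeta'$ is constant in time. The energy (1.2) of $X'$ thus equals $K[X']+|\zeta'|(Q)^2/\delta$, which is at most that of $X$. So $X'$ is a minimizer, and Theorem 4.3 applies to it. ∎

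By (7.1), in the first alternative $|\zeta_t|(D)$ varies by at most $\frac12\beta|D|$. This accounts for the nearly constant source rates reported in [17]. For $\beta>0$ we do not claim convexity along minimizers of (1.2), since the square in time may prescribe an uneven schedule for the mass created at rest.

## References

[1] H. W. Alt, S. Luckhaus, Quasilinear elliptic-parabolic differential equations, *Math. Z.* 183 (1983).

[2] L. Ambrosio, N. Fusco, D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[3] L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[4] L. Ambrosio, N. Gigli, G. Savaré, Metric measure spaces with Riemannian Ricci curvature bounded from below, *Duke Math. J.* 163 (2014).

[5] J.-D. Benamou, Y. Brenier, A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem, *Numer. Math.* 84 (2000).

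[6] L. Caffarelli, M. Feldman, R. J. McCann, Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs, *J. Amer. Math. Soc.* 15 (2002).

[7] J. A. Carrillo, S. Lisini, G. Savaré, D. Slepčev, Nonlinear mobility continuity equations and generalized displacement convexity, *J. Funct. Anal.* 258 (2010).

[8] L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard, An interpolating distance between optimal transport and Fisher–Rao metrics, *Found. Comput. Math.* 18 (2018).

[9] S. Daneri, G. Savaré, Eulerian calculus for the displacement convexity in the Wasserstein distance, *SIAM J. Math. Anal.* 40 (2008).

[10] Z. Hashin, The elastic moduli of heterogeneous materials, *J. Appl. Mech.* 29 (1962).

[11] V. Laschos, Convex energies and EVI flows in Hellinger–Kantorovich geometry, arXiv:2611.40057.

[12] V. Laschos, A. Mielke, Evolutionary variational inequalities on the Hellinger–Kantorovich and spherical Hellinger–Kantorovich spaces, *Comm. Partial Differential Equations* 51 (2026).

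[13] W. Lee, R. Lai, W. Li, S. Osher, Generalized unnormalized optimal transport and its fast algorithms, *J. Comput. Phys.* 436 (2021).

[14] M. Liero, A. Mielke, Gradient structures and geodesic convexity for reaction–diffusion systems, *Phil. Trans. R. Soc. A* 371 (2013).

[15] M. Liero, A. Mielke, G. Savaré, Fine properties of geodesics and geodesic λ-convexity for the Hellinger–Kantorovich distance, *Arch. Ration. Mech. Anal.* 247 (2023).

[16] J. Maas, M. Rumpf, C. Schönlieb, S. Simon, A generalized model for optimal transport of images including dissipation and density modulation, *ESAIM Math. Model. Numer. Anal.* 49 (2015). Theorem numbers refer to arXiv:1504.01988.

[17] J. Maas, M. Rumpf, S. Simon, Generalized optimal transport with singular sources, arXiv:1607.01186.

[18] R. J. McCann, A convexity principle for interacting gases, *Adv. Math.* 128 (1997).

[19] B. Piccoli, F. Rossi, On properties of the generalized Wasserstein distance, *Arch. Ration. Mech. Anal.* 222 (2016).

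[20] S. K. Smirnov, Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows, *St. Petersburg Math. J.* 5 (1994).

[21] C. Villani, *Topics in Optimal Transportation*, American Mathematical Society, 2003.
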